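# Permutation Matching: How Large a Randomized Trial Can a Classifier Emulate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation weighting trains a classifier to separate observed treatment–covariate pairs from permuted ones. Its main guarantee bounds the bias of a weighted mean by the square root of the classifier's regret. We replace that guarantee with a sharp bound on the law of an entire emulated trial. A greedy matching, which uses only the classifier's ranking, selects $m$ of $n$ observed units. We bound the total variation distance between these units and a randomized trial of size $m$. The bound holds for any treatment type and needs no bound on the weights. It is minimax optimal up to universal constants, simultaneously for every smooth proper loss, degree of overlap, regret, $n$ and $m$. For the logistic loss, $n$ observations and a classifier with regret $\varepsilon$ are worth a trial with order $1/\Phi(\varepsilon+1/n)$ participants, where $\Phi$ bounds the ROC curve of the Bayes classifier. For means, we obtain a regret term in the bias that is within a factor of four of the best possible, and a variance bound free of both the regret and the weights.

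## 1 Introduction

An observational study is often described as an attempt to emulate a randomized trial. Arbour, Dimmery and Sondhi (2019) made this description operational. Permuting the treatments produces treatment–covariate pairs like those of a trial, and a classifier that separates permuted from observed pairs estimates the density ratio between the two. Their main result bounds the bias and variance of a weighted mean through the regret of that classifier.

The result has three limitations. It concerns a single mean, whereas a trial supports curves, quantiles, tests and confidence intervals. It has no matching lower bound. Finally, its bias inequality needs further assumptions (Section 2.2), and under weak overlap no estimator attains its square-root rate (Section 4.3). Later black-box theory gives sharp rates for individual functionals (Jin and Syrgkanis, 2025) and valid inference for average effects under weak overlap (Dorn, 2025). To our knowledge, it has not been determined how much of the trial itself can be recovered.

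We answer this question. Our contributions are:

1. **An emulation bound.** A matching procedure returns a subsample whose joint law is close to that of independent trial participants. Every analysis that is valid in the trial transfers to this subsample.
2. **A matching lower bound.** No procedure improves the worst-case error by more than a universal factor, even if it knows the loss, the regret and the overlap.
3. **Sharp consequences for estimation.** We find the optimal dependence of bias on regret, with explicit rates for the logistic, exponential and quadratic losses.

Section 2 sets up the problem and Section 3 describes the procedure. Section 4 states its properties, and Section 5 compares them with earlier results. The propositions are proved in the appendix.

## 2 Problem Statement and Related Work

A record $O=(A,X,Y)\sim P$ consists of a treatment, covariates and an outcome, each in a standard Borel space. We observe $n$ independent records. Let $Q$ be the law under which $A$ and $X$ are independent with their observed marginals, and $Y$ has its observed conditional law given $(A,X)$. Total variation is $\operatorname{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

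A classifier is represented by its odds $\hat w(A,X)\in(0,\infty)$ that a pair is permuted. Predicting odds $u$ costs $\lambda_1(u)$ on a permuted pair and $\lambda_0(u)$ on an observed one. We assume the following.

- **A1.** $Y=Y(A)$, and $Y(a)$ is independent of $A$ given $X$.
- **A2.** The ratio $w=dQ/dP$ exists and satisfies $0<w<\infty$.
- **A3.** The loss is proper, and $\lambda_0,\lambda_1$ are continuously differentiable on $(0,\infty)$.
- **A4.** The classifier is trained on separate data, on which we condition.

Under A1 and A2, $Q$ is the law of a participant in a trial that randomizes treatment according to its observed marginal. In particular, $\mathbb E_Q[Y\mid A=a]$ is the dose-response function.

### 2.1 Regret and overlap

The generator $g(u)=-u\lambda_1(u)-\lambda_0(u)$ is convex, with $g'=-\lambda_1$. Define

$$
B(u,u')=g(u)-g(u')-g'(u')(u-u'),\qquad
J(u,u')=\frac{g(u)+g(u')}{2}-g\Big(\frac{u+u'}2\Big).
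$$

The excess of the risk $\mathbb E_Q\lambda_1(\hat w)+\mathbb E_P\lambda_0(\hat w)$ over the Bayes risk is (Menon and Ong, 2016)

$$
\operatorname{reg}(\hat w)=\mathbb E_PB(w,\hat w).
$$

The *ranking regret* $\operatorname{reg}^\circ(\hat w)$ is the infimum of $\operatorname{reg}(\varphi\circ\hat w)$ over nondecreasing $\varphi:(0,\infty)\to(0,\infty)$. It never exceeds the regret.

**Definition 1 (Envelope).** An envelope is a continuous, nondecreasing, concave function $\Phi:[0,1]\to[0,1]$ with $\Phi(0)=0$ and $\Phi(1)=1$. We set $\Phi(p)=1$ for $p>1$. For a nonnegative random variable $U$, write $U\prec\Phi$ if $\mathbb E[Ut]\le\Phi(\mathbb Et)$ for every random variable $t\in[0,1]$.

The condition $w\prec\Phi$, taken under $P$, says that the ROC curve of the Bayes classifier lies below $\Phi$. Every design satisfying A2 has an envelope, namely its own Bayes ROC curve. Weights bounded by $L$ correspond to $\Phi(p)=\min(Lp,1)$.

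### 2.2 Importance weighting

Proposition 4.1 of Arbour et al. (2019) states that

$$
\big|\mathbb E_P[\hat wY]-\mathbb E_QY\big|\le 2\,\mathbb E_P|Y|\sqrt{\operatorname{reg}(\hat w)/g''(1)}.
$$

This cannot hold without additional assumptions. Take $w\equiv1$ and $Y\equiv1$, and let $\hat w$ equal $1/p$ on a set of probability $p$ and $1$ elsewhere. The bias is $1-p$, while the logistic regret is at most $p\log(1/p)\to0$. We therefore use the classifier differently, and none of our proofs relies on that proposition.

### 2.3 Trial emulation

An *emulator* is any randomized procedure that receives $\hat w$ and the $n$ records and returns $m$ records. Its error is the total variation distance between the law of its output and $Q^m$. This follows the notion of deficiency of Le Cam (1964).

Let $\mathcal C(\Phi,\varepsilon)$ consist of the pairs $(P,\hat w)$ with $w\prec\Phi$ and $\operatorname{reg}(\hat w)\le\varepsilon$. Define the larger class $\mathcal C^\circ(\Phi,\varepsilon)$ in the same way using the ranking regret. Write $\Delta(n,m,\varepsilon)$ and $\Delta^\circ(n,m,\varepsilon)$ for the minimax errors over these classes, so that $\Delta\le\Delta^\circ$.

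For the minimax statements we take $A,X\in[0,1)$ and $Y\in[-1,1]$. A competing emulator may know $g$, $\Phi$ and $\varepsilon$, and may invent new records. Our upper bounds hold on arbitrary spaces.

## 3 Permutation Matching

Suppose $4m\le n$. The procedure has three steps.

1. Set aside $2m$ units. Pair the treatments of the first $m$ with the covariates of the other $m$ to form $m$ *reference rows*. The remaining $N=n-2m$ units are *donors*.
2. Sort the reference rows and donors together by decreasing $\hat w$, breaking ties at random. Regard the list as circular.
3. Serve the reference rows one at a time. Each takes the first unused donor that follows it. Return the selected donors' records in random order.

The only input besides the data and the classifier is the desired trial size $m$.

The reference rows are independent draws from the trial distribution of $(A,X)$, but they have no outcomes. The donors have outcomes, but reference rows compete for them. When $m$ is proportional to $n$, this competition affects a constant fraction of the matches, so it cannot be treated as a rare event. Our analysis shows that the matching is a *bijection* on subsets of the pooled list. Competition then has no effect on the selected sample's law where the weights are constant, and its total effect is controlled by their variation along the ranking.

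## 4 Properties

The cost of classification error is described by the following quantities.

**Definition 2 (Regret moduli).** Call a pair $(U,V)$ of positive random variables *admissible* if

$$
\mathbb EU=\mathbb EV=1,\qquad U\prec\Phi,\qquad V\prec\Phi,\qquad \mathbb EJ(U,V)\le\varepsilon.
$$

With $(U_j,V_j)$ independent copies and suprema over admissible pairs, set

$$
D_m(\varepsilon)=\sup\frac12\,\mathbb E\Big|\prod_{j=1}^mU_j-\prod_{j=1}^mV_j\Big|,
\qquad
H(\varepsilon)=\sup\mathbb E\big(\sqrt U-\sqrt V\big)^2.
$$

These depend only on the loss and the envelope. Section 4.3 evaluates $D_1$ and $H$.

### 4.1 Emulation

**Proposition 4.1 (Upper bound).** Under A1–A4, suppose $w\prec\Phi$ and $\operatorname{reg}^\circ(\hat w)\le\varepsilon$. The output of permutation matching satisfies

$$
\operatorname{TV}\big(\text{law of the output},\,Q^m\big)\le 2D_m(\varepsilon)+10\,m\,\Phi(1/n).
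$$

If $4m>n$, the right side exceeds one and any output will do. Since the procedure does not use the loss, the bound holds for all losses satisfying A3 at once.

**Proposition 4.2 (Lower bound).** Suppose $\Phi(p)\ge\min(2p,1)$ for all $p$. For every loss satisfying A3, all $n,m\ge1$ and all $\varepsilon\ge0$,

$$
\begin{aligned}
\text{(a)}\quad&\Delta(n,m,\varepsilon)\ge \tfrac14D_m(\varepsilon),\\
\text{(b)}\quad&\Delta^\circ(n,m,0)\ge\tfrac14\big(1-e^{-m\Phi(1/n)/8}\big),\\
\text{(c)}\quad&\Delta(n,m,0)\ge\tfrac78-e^{-m\Phi(1/n)/8}.
\end{aligned}
$$

The condition on $\Phi$ only requires the class to allow some confounding. Together, the two propositions give our main result.

**Theorem 4.3 (Minimax emulation).** Under the conditions of Proposition 4.2, put

$$
r=\min\{1,\;D_m(\varepsilon)+m\Phi(1/n)\}.
$$

Then

$$
\frac r{40}\le\Delta^\circ(n,m,\varepsilon)\le10\,r.
$$

Moreover, let $m^*$ be the largest $m$ that can be emulated with minimax error at most $1/8$, with $m^*=0$ if there is none. Over either $\mathcal C(\Phi,\varepsilon)$ or $\mathcal C^\circ(\Phi,\varepsilon)$,

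$$
\Big\lfloor\frac{1}{1024\,\{H(\varepsilon)+\Phi(1/n)\}}\Big\rfloor\le m^*\le\frac4{H(\varepsilon)+\Phi(1/n)}.
$$

Permutation matching attains the upper bound on the error and the lower bound on $m^*$.

*Proof.* For the first claim, combine Proposition 4.1 with parts (a) and (b), using $1-e^{-y/8}\ge\min(1,y)/9$ and $\max(a,b/9)\ge(a+b)/10$.

The standard Hellinger inequalities for product measures give

$$
1-e^{-mH(\varepsilon)/2}\le D_m(\varepsilon)\le\sqrt{mH(\varepsilon)}.
$$

If $m\{H(\varepsilon)+\Phi(1/n)\}\le1/1024$, Proposition 4.1 gives error below $1/8$. Conversely, error at most $1/8$ forces $mH(\varepsilon)\le2\log2$ by (a), and $m\Phi(1/n)\le8\log(4/3)$ by (c). These two constants sum to less than four. ∎

Any probability statement about a trial of size $m$ holds for the matched sample up to the error in Proposition 4.1. This includes the level of a randomization test, the coverage of a confidence band, and the error bound of a dose-response estimator.

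### 4.2 Estimation and balance

For averages we can say more. The next bound is useful even when the regret is too large to emulate all $m$ participants jointly.

**Proposition 4.4 (Bias and variance).** Assume the conditions of Proposition 4.1 and $4m\le n$. Let $|h|\le1$, and let $\bar h$ be the average of $h(O)$ over the matched sample. Then

$$
\operatorname{Var}(\bar h)\le\frac6m,\qquad
\big|\mathbb E\bar h-\mathbb E_Qh\big|\le4D_1(\varepsilon)+20\,m\Phi(1/n).
$$

If $m\Phi(1/n)\le1/20$, the last term may be replaced by $5/\sqrt m$. If the loss is strictly proper, then $D_1(\varepsilon)\to0$ as $\varepsilon\to0$.

Conversely, for every $n$, every $[-1,1]$-valued estimator of $\mathbb E_QY$ has worst-case absolute bias at least $D_1(\varepsilon)$ over $\mathcal C(\Phi,\varepsilon)$.

Thus $D_1(\varepsilon)$ is the correct replacement for the square root of the regret. For a strictly proper loss, vanishing regret gives consistency under positivity alone, provided $m\to\infty$ with $m\Phi(1/n)\le1/20$.

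**Corollary 4.5 (Balance).** Let $f(A,X)$ be a finite-dimensional feature vector with $\|f\|\le1$ in any norm, and let $\bar f$ be its matched average. Then $\|\mathbb E\bar f-\mathbb E_Qf\|$ satisfies the bias bounds of Proposition 4.4.

*Proof.* Apply the proposition to $\langle b,f\rangle$ and take the supremum over the dual unit ball. ∎

### 4.3 Choosing among scoring rules

The logistic, exponential and quadratic losses have, respectively,

$$
g''(u)=\frac1{u(1+u)},\qquad g''(u)=\frac1{2u^{3/2}},\qquad g''(u)=\frac2{(1+u)^3}.
$$

Let $k=2,\ 3/2,\ 3$ denote their decay exponents. We write $\asymp$ for equality up to constant factors.

**Proposition 4.6 (Explicit rates).** Let $0<\varepsilon\le1$.

(i) For the logistic loss and every envelope with $\Phi(p)\ge\min(2p,1)$, we have $H(\varepsilon)\asymp\Phi(\varepsilon)$ with universal constants.

(ii) Let $\Phi(p)=\min(1,2p^{1-\alpha})$ with $0\le\alpha<1$. The following rates hold with constants depending only on $\alpha$. The column for $D_1$ assumes $\alpha\ne1/k$.

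| Loss | $H(\varepsilon)$ | $D_1(\varepsilon)$ |
|---|---|---|
| Logistic | $\varepsilon^{1-\alpha}$ | $\varepsilon^{\min\{1/2,\ 1-\alpha\}}$ |
| Exponential | $\varepsilon^{(2-2\alpha)/(2-\alpha)}$ | $\varepsilon^{\min\{1/2,\ (2-2\alpha)/(2-\alpha)\}}$ |
| Quadratic | $\varepsilon^{\min\{1/2,\ (1-\alpha)/(1+\alpha)\}}$ | $\varepsilon^{\min\{1/2,\ (1-\alpha)/(1+\alpha)\}}$ |

For the logistic loss, part (i) and Theorem 4.3 give

$$
1+m^*\asymp\frac1{\Phi(\varepsilon+1/n)}.
$$

The regret therefore acts exactly like a reciprocal sample size.

Part (ii) shows that the square-root law for the bias is attainable when $\alpha<1/k$ and unattainable when $\alpha>1/k$. The loss also matters when the weights are bounded. At $\alpha=0$ and with unlimited data, logistic regret $\varepsilon$ supports a trial of size $\varepsilon^{-1}$, while quadratic regret $\varepsilon$ supports only $\varepsilon^{-1/2}$. The bias bounds for these two losses have the same order, so they do not reveal this difference.

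## 5 Connections to Prior Work

**Classifier regret.** The permutation construction and the aim of controlling causal error by regret come from Arbour et al. (2019). Menon and Ong (2016) identify regret with a Bregman divergence between density ratios. Zellinger (2024) and Hines and Miles (2025) study the choice of divergence. Our results determine what a given regret implies for the best possible use of the classifier.

**Black-box causal inference.** Our minimax formulation follows Balakrishnan, Kennedy and Wasserman (2023). Jin and Syrgkanis (2025) obtain sharp rates for linear functionals from mean-squared nuisance errors, assuming strict overlap for the average treatment effect. Dorn (2025) gives conditions for valid inference with thresholded doubly robust estimators under polynomial propensity tails. These works also use outcome regressions, which we do not. They concern individual estimands, while Theorem 4.3 concerns the whole experiment. Hiding perturbations in many small cells, as in our lower bound, is a standard technique (Robins et al., 2009).

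**Sampling and matching.** Chatterjee and Diaconis (2018) determine the sample size needed for importance sampling. Block and Polyanskiy (2023) give optimal bounds for approximate rejection sampling with a known density ratio. We produce many jointly independent draws, up to the stated error, from an imperfect ranking. Matching on a score goes back to Rosenbaum and Rubin (1983). Sävje (2022) and Guo and Rothenhäusler (2023) show how matching without replacement and inexact matching can invalidate estimation and randomization inference. Proposition 4.1 gives a quantitative guarantee for a particular matching rule.

**Tools.** The simultaneous optimality of isotonic regression for proper losses is classical (Barlow et al., 1972; Brümmer and du Preez, 2013). We reprove it using the representation of Schervish (1989). Van der Laan et al. (2024) apply isotonic calibration to inverse probability weights, whereas we use it only in the analysis. Our bijection is a circular form of parenthesis matching (Greene and Kleitman, 1976), and its use was suggested by the output theorem of Burke (1956) for queues. The irrelevance of the serving order is known from linear probing (Peterson, 1957).

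## 6 Conclusion

The regret of the permutation classifier and the overlap envelope determine, up to universal constants, how large a trial an observational study can emulate. Greedy matching attains that size without knowing either quantity.

The results have limits. The lower bounds use a continuous treatment, so a particular discrete treatment space may allow better rates. With unbounded weights, an estimator designed for one mean may have smaller variance than the matched average. Finally, the analyst must choose $m$, and certifying that choice requires bounds on the regret and the overlap.

## Appendix A: Proofs of Propositions

### A.1 Preliminary lemmas

Attach an independent uniform tie-breaker $\xi$ to each row. A row with score $u$ has rank

$$
R=P(\hat w>u)+\xi\,P(\hat w=u).
$$

Under $P$, the rank is uniform on $(0,1)$, and $\hat w$ is almost surely a nonincreasing function of it. The procedure sorts by increasing rank.

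Let $F(p)=\mathbb E_P[w\mathbf 1\{R\le p\}]$, and let $F^\circ$ be its least concave majorant. Write $\omega$ for the right derivative of $F^\circ$, and set

$$
w^\circ=\omega(R),\qquad dQ^\circ=w^\circ\,dP.
$$

**Lemma A.1 (Isotonic weights).** Under the assumptions of Proposition 4.1, the pair $(w,w^\circ)$ is admissible under $P$. Consequently, $\operatorname{TV}(Q^j,(Q^\circ)^j)\le D_j(\varepsilon)$ for every $j$.

*Proof.* The function $F$ is continuous, $F(1)=1$, and $F\le\Phi$. Hence $F^\circ\le\Phi$, and $\omega$ is a nonincreasing probability density. For $t\in[0,1]$, we have $\mathbb E[w^\circ t]\le F^\circ(\mathbb Et)$, so $w^\circ\prec\Phi$.

For $c\ge0$, the set $\{\omega>c\}$ is an initial interval. Its endpoint $p_c$ is the smallest maximizer of $F^\circ(p)-cp$, and therefore also maximizes $F(p)-cp$. Since $w>0$, we get $p_0=1$, so $w^\circ>0$ almost surely.

Taylor's formula gives

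$$
B(u,u')=\int_0^\infty\big[(u-c)_+-(u-c)\mathbf 1\{u'>c\}\big]g''(c)\,dc,
$$

with a nonnegative integrand. If $v$ is a positive nonincreasing function of $R$, then $\mathbb E_P[(w-c)\mathbf 1\{v>c\}]=F(p)-cp$ for some $p$. The choice $v=w^\circ$ maximizes this for every $c$. By Tonelli's theorem, $\mathbb E_PB(w,w^\circ)\le\operatorname{reg}^\circ(\hat w)$.

Finally, $B(u,u')/2=J(u,u')+B((u+u')/2,u')\ge J(u,u')$. ∎

**Lemma A.2 (Stability).** The selected set does not depend on the serving order. Replacing one reference row changes at most one member of that set. Deleting a donor changes nothing if it was unselected, and changes one member otherwise.

*Proof.* Consider two rows served consecutively. If their first free donors differ, each receives its own in either order. Otherwise they receive that donor and the next free one, in either order. Thus adjacent transpositions preserve the selected set.

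For the second claim, serve the replaced row last.

Deleting donor $i$ is equivalent to inserting an extra reference row immediately before $i$ and serving it first. Serving it last instead shows that the occupied set is the original selected set plus one donor. If $i$ was unselected, that additional donor is $i$. Removing $i$ proves the third claim. ∎

Next, fix the $N+m$ positions on the circle, and let $S$ be the set occupied by reference rows. Assign $+1$ to positions in $S$ and $-1$ to the others. For $a\in S$, let $d(a)$ be the first position at which the running sum starting at $a$ returns to zero. It exists because the sum over the circle is nonpositive. Call $[a,d(a)]$ the *arc* of $a$.

**Lemma A.3 (Bijection).** The selected set is $d(S)$. The map $S\mapsto d(S)$ is a bijection on the $m$-element subsets of the circle.

*Proof.* Suppose another reference position $a'$ lies in the arc of $a$. The running sum just before $a'$ is positive, and it returns to that value before it reaches zero. Hence $d(a')$ lies strictly inside the arc of $a$. Arcs with a common endpoint are nested, so $d$ is injective on $S$.

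Each arc contains equally many reference rows and donors. Therefore every donor in it is $d(a')$ for a reference row $a'$ in the same arc. Serve the rows in order of increasing arc length. By induction, each $a$ receives $d(a)$, and Lemma A.2 gives the first claim.

Now assign $+1$ to $d(S)$ and $-1$ to all other positions, and reverse the direction of travel. All signs within each arc have been negated. The running sum from $d(a)$ therefore first returns to zero at $a$. This recovers $S$ from $d(S)$, so the map on subsets is injective and hence bijective. ∎

**Lemma A.4 (Monotone targets).** If the reference rows are drawn independently from $Q^\circ$, independently of the donors, then the output is within total variation $5m\Phi(1/N)$ of $(Q^\circ)^m$.

*Proof.* We may assume $m\Phi(1/N)\le1/4$. Given all ranks, the selected records are independent draws from $P(\cdot\mid R)$. A sample from $Q^\circ$ has the same conditional law given its ranks, since $w^\circ$ is a function of $R$. It therefore suffices to compare the unordered selected ranks with the unordered reference ranks, which are independent draws from $\omega$.

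Condition on the pooled ranks $r_1<\dots<r_{N+m}$. Donor ranks have density one, so the conditional probability that the reference positions form $S$ is

$$
\mu(S)\propto\prod_{a\in S}\omega(r_a).
$$

By Lemma A.3, the conditional total variation between the laws of $d(S)$ and $S$ equals

$$
\sum_S\big(\mu(S)-\mu(d(S))\big)_+
=\mathbb E_\mu\Big(1-\prod_{a\in S}\frac{\omega(r_{d(a)})}{\omega(r_a)}\Big)_+
\le\mathbb E_\mu\sum_{a\in S}\Big(1-\frac{\omega(r_{d(a)})}{\omega(r_a)}\Big)_+.
\tag{1}
$$

We now remove the conditioning and bound the contribution of one reference row. Given that its rank is $x$, let $G_x$ be the distance in rank to the end of its arc. If the arc wraps around, set $G_x=1-x$. Extend $\omega$ by zero on $[1,\infty)$. By exchangeability, the expectation of (1) is at most

$$
m\int_0^1\mathbb E\big[\omega(x)-\omega(x+G_x)\big]\,dx.
\tag{2}
$$

The range $x<1/N$ contributes at most $m\Phi(1/N)$.

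For $x\ge1/N$, monotonicity gives $\omega(x)\le\kappa:=N\Phi(1/N)$, and $m\kappa\le N/4$. Fix $s<1-x$. Let $K_0$ count the donors and $K_1$ the other reference rows with ranks in $(x,x+s]$. The event $G_x>s$ requires $K_0\le K_1$. Thus

$$
\Pr(G_x>s)\le\mathbb E\,2^{K_1-K_0}
\le(1+\kappa s)^{m-1}(1-s/2)^N\le e^{-Ns/4}.
$$

So $G_x$ is stochastically dominated by an exponential variable $\Gamma$ with mean $4/N$. Since $\omega$ is nonincreasing, the remaining part of (2) is at most

$$
m\,\mathbb E\int_{1/N}^1\big[\omega(x)-\omega(x+\Gamma)\big]dx
=m\,\mathbb E\int_{1/N}^{1/N+\Gamma}\omega(x)\,dx
\le m\kappa\,\mathbb E\Gamma=4m\Phi(1/N).
$$

Adding the two parts proves the lemma. ∎

### A.2 Proof of Proposition 4.1

The reference rows are independent draws from the $(A,X)$-marginal of $Q$, independent of the donors. Replacing their law by $Q^\circ$ changes the output law by at most $D_m(\varepsilon)$, by Lemma A.1 and data processing.

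By Lemma A.4, the resulting output is within $5m\Phi(1/N)$ of $(Q^\circ)^m$. That law is within $D_m(\varepsilon)$ of $Q^m$. Finally, $N\ge n/2$ and concavity give $\Phi(1/N)\le2\Phi(1/n)$. ∎

### A.3 Proof of Proposition 4.2

Put $T=(A+X)\bmod1$. For any positive probability density $\rho$ on $[0,1)$, the joint density $\rho(T)$ gives $A$ and $X$ uniform marginals. Hence $w=1/\rho(T)$. Under $P$, the variable $T$ has density $\rho$ and is independent of $A$. Under $Q$, it is uniform. Outcomes below are deterministic functions of $(A,X)$, so A1 holds.

**Part (a).** Fix an admissible pair $(U,V)$ with law $\nu$, and put $M=(U+V)/2$. Write $U\nu$ for the law with density $U$ relative to $\nu$, and similarly for $V$ and $M$. Let $\tau_j=\operatorname{TV}((U\nu)^j,(V\nu)^j)$.

Identify $T$ with $(T_1,T_2)\in[0,1)^2$ by a measure-preserving Borel isomorphism modulo null sets. Realize $(U,V)$ as a function of $T_1$ whose law under Lebesgue measure is $M\nu$. Divide the range of $T_2$ into $K$ equal cells, and give cell $\ell$ a phase $\zeta_\ell\in[0,1)$. In that cell define

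$$
(s,\rho)=
\begin{cases}
(+1,\ 1/U),&(KT_2+\zeta_\ell)\bmod1<U/(2M),\\
(-1,\ 1/V),&\text{otherwise.}
\end{cases}
$$

For fixed $T_1$, each sign in each cell has $\rho$-mass $1/(2KM)$. Thus $\rho$ is a probability density. Under it, $(U,V)\sim\nu$, the sign is fair, the cell is uniform, and these three are independent.

Set $\hat w=M$. The true weight is an equal mixture of $U$ and $V$, so $w\prec\Phi$ by concavity. Also,

$$
\operatorname{reg}(\hat w)=\tfrac12\mathbb E_\nu[B(U,M)+B(V,M)]=\mathbb E_\nu J(U,V)\le\varepsilon.
$$

Let $\sigma=1$ if $U\ge V$ and $\sigma=-1$ otherwise. For $b\in\{-1,1\}$, set $Y=bs\sigma$. All these models belong to $\mathcal C(\Phi,\varepsilon)$ and share the same classifier.

Choose the phases independently and uniformly. The density of one record, averaged over its cell's phase, is $1/(2M)$ for either value of $Y$ and either $b$. The two mixture densities of the $n$ records therefore agree whenever the records occupy distinct cells. Their total variation distance is at most $n^2/(2K)$.

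Under the trial law, the distribution $Q_b'$ of $((U,V),\sigma Y)$ does not depend on the phases. Its second coordinate is a fair sign. Given that sign, the first coordinate has law $U\nu$ if the sign is $b$, and $V\nu$ otherwise.

Condition on the $m$ signs, and suppose $j$ are positive. Retaining either group of rows shows that the conditional distance between the two trial laws is at least $\max(\tau_j,\tau_{m-j})$. This is at least $\tau_m/2$, because $\tau_m\le\tau_j+\tau_{m-j}$. Hence

$$
\operatorname{TV}\big((Q_+')^m,(Q_-')^m\big)\ge\tau_m/2.
$$

Suppose an emulator has worst-case error $e$. Under mixture $b$, the corresponding image of its output is within $e$ of $(Q_b')^m$. Therefore $\tau_m/2\le2e+n^2/(2K)$. Let $K\to\infty$ and take the supremum over admissible pairs.

**Parts (b) and (c).** Set $p=1/(8n)$ and $q=\min\{\Phi(p),1/2\}$. Then $q\ge2p$ and $q\ge\Phi(1/n)/8$.

For $j=1,2$, let $\rho_j$ equal $jp/q$ on $[0,q)$ and $(1-jp)/(1-q)$ elsewhere. The Bayes ROC curve of model $j$ is piecewise linear with vertex $(jp,q)$, so it lies below $\Phi$. In both models, supply the true weights of model 1 as the classifier. Its regret is zero in model 1, and its ranking regret is zero in model 2.

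Let $Y=y\mathbf 1\{T<q\}$, and put a uniform prior on $y\in(0,1)$. Let $E$ be the event that the output contains an outcome equal to $y$. In a true trial its probability, in either model, is

$$
\tau=1-(1-q)^m\ge1-e^{-m\Phi(1/n)/8}.
$$

If no observed record has $T<q$, the emulator has no information about $y$, and $E$ has probability zero. Thus $\Pr_1(E)\le np=1/8$. An emulator with worst-case error $e$ has $\Pr_1(E)\ge\tau-e$, which proves (c).

If at least one observed record has $T<q$, the likelihood ratio of model 2 to model 1 is at least

$$
2\Big(\frac{1-2p}{1-p}\Big)^n\ge2\Big(1-\frac{np}{1-p}\Big)\ge\frac{12}7.
$$

Consequently,

$$
\tau+e\ge\Pr\nolimits_2(E)\ge\tfrac{12}7\Pr\nolimits_1(E)\ge\tfrac{12}7(\tau-e).
$$

This gives $e\ge5\tau/19\ge\tau/4$ and proves (b). ∎

### A.4 Proof of Proposition 4.4

The Efron–Stein inequality bounds the variance of a function of independent inputs by the sum of its expected conditional variances, one for each input (Boucheron et al., 2013, Theorem 3.1). Each term is at most half the mean squared change from resampling that input. It is also at most the mean squared difference from any function that omits that input.

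Use resampling for the reference rows and deletion for the donors. By Lemma A.2, and because exactly $m$ donors are selected,

$$
\operatorname{Var}(\bar h)\le\frac m2\Big(\frac2m\Big)^2+m\Big(\frac2m\Big)^2=\frac6m.
$$

The same bound holds for $\bar h^\circ$, the matched average obtained with reference law $Q^\circ$.

Couple each reference row under $Q$ with one under $Q^\circ$, so that they differ with probability at most $D_1(\varepsilon)$. Lemmas A.1 and A.2 give

$$
|\mathbb E\bar h-\mathbb E\bar h^\circ|\le2D_1(\varepsilon),\qquad
|\mathbb E_{Q^\circ}h-\mathbb E_Qh|\le2D_1(\varepsilon).
$$

Lemma A.4 gives $|\mathbb E\bar h^\circ-\mathbb E_{Q^\circ}h|\le20m\Phi(1/n)$, proving the first bias bound.

If $m\Phi(1/n)\le1/20$, we can couple $\bar h^\circ$ with an average of $m$ independent $Q^\circ$-draws so that they agree with probability at least $1/2$. On that event, the difference of their means is at most the sum of their absolute deviations from those means. Cauchy–Schwarz gives

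$$
|\mathbb E\bar h^\circ-\mathbb E_{Q^\circ}h|\le\sqrt2\,\frac{\sqrt6+1}{\sqrt m}\le\frac5{\sqrt m}.
$$

For the limit of $D_1$, use the identity

$$
J(u,u')=\frac12\int_u^{u'}\min(c-u,u'-c)\,g''(c)\,dc,\qquad u\le u'.
\tag{3}
$$

For a strictly proper loss, $g'$ is continuous and strictly increasing. Hence $J\ge c_{\eta,L}>0$ on the set $\{|u-u'|>\eta,\ u+u'\le L\}$. Every admissible pair then satisfies

$$
\mathbb E|U-V|\le\eta+L\varepsilon/c_{\eta,L}+2\Phi(2/L).
$$

Let $\varepsilon\to0$, then $\eta\to0$ and $L\to\infty$.

For the converse, use the models of Section A.3(a), which do not require the extra condition on $\Phi$. They have $\mathbb E_QY=b\,\mathbb E_\nu|U-V|/2=b\tau_1$. The expectations of a $[-1,1]$-valued estimator under the two mixtures differ by at most $n^2/K$. Letting $K\to\infty$ shows that its worst-case absolute bias is at least $\tau_1$. Take the supremum over admissible pairs. ∎

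### A.5 Proof of Proposition 4.6

We write $\lesssim$ and $\gtrsim$ for inequalities up to the constants allowed in the statement. All three functions $g''$ are nonincreasing, so (3) gives, for $u\le u'$,

$$
\tfrac18(u'-u)^2g''(u')\le J(u,u')\le\tfrac18(u'-u)^2g''(u).
\tag{4}
$$

**Upper bounds.** For an admissible pair, put $M=(U+V)/2$ and $x=|U-V|/(U+V)$. Then $M\prec\Phi$, and

$$
\tfrac12|U-V|=Mx,\qquad
(\sqrt U-\sqrt V)^2\le2Mx^2,\qquad
J(U,V)\ge\tfrac12M^2x^2g''(2M).
$$

For the logistic loss, $t=Mx^2/(1+2M)$ lies in $[0,1]$ and has $\mathbb Et\le4\varepsilon$. Thus

$$
\mathbb E(\sqrt U-\sqrt V)^2\le2\,\mathbb E[(1+2M)t]\le6\Phi(4\varepsilon)\le24\Phi(\varepsilon).
$$

This is the upper bound in (i).

For (ii), define

$$
\beta=1+\alpha(k-2),\qquad\gamma=\frac{1-\alpha}\beta,\qquad L=2\varepsilon^{-\alpha/\beta}.
$$

If $\alpha>0$, the envelope gives $\Pr(M>y)\le(2/y)^{1/\alpha}$. If $\alpha=0$, it gives $M\le2$. In both cases,

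$$
\mathbb E[M\mathbf 1\{M>L\}]\le2\varepsilon^\gamma.
$$

On $\{1\le M\le L\}$, we have $Mx^2\lesssim L^{k-1}J(U,V)$, and $L^{k-1}\varepsilon\asymp\varepsilon^\gamma$. On $\{M<1\}$, we have $Mx^2\lesssim J(U,V)$ for the logistic and exponential losses. For the quadratic loss, we have $Mx^2\le Mx\lesssim\sqrt{J(U,V)}$ there. Since $\gamma\le1$, these inequalities give the upper bounds on $H$.

For all three losses, $M^2x^2\lesssim(1+M)^kJ(U,V)$. Cauchy–Schwarz yields

$$
\mathbb E[Mx]\lesssim\varepsilon^\gamma+\Big(\varepsilon\,\mathbb E\big[(1+M)^k\mathbf 1\{M\le L\}\big]\Big)^{1/2}.
$$

The truncated moment is $O(1)$ if $\alpha k<1$, and $O(L^{k-1/\alpha})$ if $\alpha k>1$. The second term is accordingly $O(\sqrt\varepsilon)$ or $O(\varepsilon^\gamma)$. This proves the upper bounds on $D_1$.

**Lower bounds.** Fix $0<p\le1/4$ and $0<u\le\Phi(p)/(4p)$. Let $(U,V)$ equal $(u,u/2)$ and $(u/2,u)$ with probability $p$ each. Otherwise let

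$$
U=V=u_0:=\frac{1-3up/2}{1-2p}\in(0,2].
$$

Both variables have mean one. If $u\le2$, they are bounded by two and so satisfy the envelope. If $u>2$, then $u_0<1<u/2$, and their ROC curves have vertices $(p,up)$ and $(2p,3up/2)$, which lie below $\Phi$. The pair is therefore admissible whenever $2pJ(u/2,u)\le\varepsilon$, and in that case

$$
H(\varepsilon)\gtrsim up,\qquad D_1(\varepsilon)\gtrsim up.
$$

For (i), take $p=\min(\varepsilon,1/4)$ and $u=\Phi(p)/(4p)$. Inequality (4) gives $J(u/2,u)\le1/8$, so $H(\varepsilon)\gtrsim\Phi(\varepsilon)$.

For (ii), take $p=c\,\varepsilon^{1/\beta}$ with $c$ small, and $u=\Phi(p)/(4p)\asymp p^{-\alpha}$. Then $u\ge1/2$ and $pJ(u/2,u)\lesssim p^\beta$. The pair is admissible and gives the lower bound $\varepsilon^\gamma$ for both moduli.

For the quadratic loss, taking $p=1/4$ and $u=c\sqrt\varepsilon$ also gives $H(\varepsilon)\gtrsim\sqrt\varepsilon$.

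Finally, for any of the three losses, let $U=1+\eta s$ and $V=1-\eta s$, where $s$ is a fair sign and $\eta=c\sqrt\varepsilon$. For small $c$ this pair is admissible by (4), and it gives $D_1(\varepsilon)\ge\eta$. ∎
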